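# CONVERGENT LAWS, WANDERING PARTICLES: THE LONG-TIME BEHAVIOR OF GLUED TRANSPORT PLANS IN W-LALM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Wasserstein linearized augmented Lagrangian method (W-LALM) is analyzed through a glued transport plan that links each iterate to the next. Chaining these plans gives every particle a trajectory. The laws of the particles are known to converge, and their squared steps are summable. We ask whether the particles themselves converge. They do when the nonsmooth term is convex along all couplings. Under the method's standing assumption of convexity along generalized geodesics, they need not. In every dimension $d\ge2$ we construct an instance whose laws converge in $W_2$ to the unique solution, while almost every particle trajectory is dense in $\mathbb R^d$. This already happens for the unconstrained Jordan–Kinderlehrer–Otto (JKO) scheme with a constant step. In that case, the particle configurations accumulate at every measure-preserving rearrangement of a single configuration.

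## 1 INTRODUCTION

A transport method for sampling or calibration produces both a law and a rule for moving samples. The rule matters whenever samples keep their identity, as when one tracks the members of an ensemble or composes the steps into a generative map. We study its long-time behavior for the problem

$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\Phi(\mu):=\int V\,d\mu+\mathcal H(\mu)\quad\text{subject to}\quad\mathcal C(\mu):=\int Ax\,d\mu-b=0.\tag{1}$$

Anonymous (2026) introduced W-LALM for (1) and proved that its laws and multipliers converge. The proof glues the forward step and the JKO step into one plan $\alpha_k$. Gluing the $\alpha_k$ to one another produces a process $(X_k)$, and the Lyapunov inequality of that paper gives $\sum_k\mathbb E|X_{k+1}-X_k|^2<\infty$. This bound still allows a particle to travel forever.

Other convergence results at this level of generality also concern laws. They include those for the JKO scheme (Naldi & Savaré, 2021) and for Wasserstein proximal gradient (Salim et al., 2020; Di Marino et al., 2025). Cherf et al. (2026) recently proved that the JKO resolvent is nonexpansive. These estimates choose their couplings afresh at each step, so they do not follow a particle. Cavagnari et al. (2023) do obtain a Hilbert-space description of trajectories, but it requires convexity along all couplings, which excludes entropy. For Fokker–Planck flows with suitable data, the limit of the trajectories is the transport map of Kim & Milman (2012).

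A possible obstruction is holonomy: optimal transport around a loop of laws can rearrange the particles. Abdelgalil & Georgiou (2026a;b) realize smooth rearrangements of compact manifolds by freely chosen loops. A convex descent method, however, cannot repeat a loop, and its whole path is determined by one functional.

We therefore ask: *when W-LALM converges, do its particles converge, so that the composed plans define a limiting transport from the initial law to the solution?* Table 1 places the answer among earlier results.

Table 1: Laws and particles under different hypotheses.

| Work | Setting | Conclusion |
|---|---|---|
| Anonymous (2026) | Generalized-geodesic convexity | Laws and multipliers converge |
| Cherf et al. (2026) | Generalized-geodesic convexity | JKO is nonexpansive on laws |
| Abdelgalil & Georgiou (2026a;b) | Freely chosen loops | Loops rearrange particles |
| **Theorem 4.1** | Total convexity | Particles converge |
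| **Theorem 4.2** | Generalized-geodesic convexity | Almost every trajectory can be dense |

**Contributions.**

- **Particle convergence under total convexity.** The particles converge in $L^p$ for $p<2$, however the plans are selected and glued.
- **Dense trajectories under the standing assumptions.** For every $d\ge2$ and every $A$, the laws can converge in $W_2$ while almost every particle visits every open set.
- **Arbitrary rearrangements along one JKO orbit.** A single orbit of a single convex functional can approximate every measure-preserving rearrangement, infinitely often.

**Organization.** Section 2 fixes the assumptions and Section 3 defines the particle process. Section 4 states the results and describes the construction. Section 5 concludes, and the appendix contains the proofs.

## 2 WASSERSTEIN GEOMETRY AND STANDING ASSUMPTIONS

We write $\Gamma(\mu,\nu)$ for the set of couplings and $\Gamma_o(\mu,\nu)$ for the $W_2$-optimal ones.

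**Two notions of convexity.** For $Y_0,Y_1\in L^2$, consider the inequality

$$\mathcal H\big(\mathrm{Law}((1-s)Y_0+sY_1)\big)\le(1-s)\mathcal H(\mathrm{Law}\,Y_0)+s\mathcal H(\mathrm{Law}\,Y_1),\qquad s\in[0,1].$$

The functional $\mathcal H$ is *totally convex* if this always holds. It is *convex along generalized geodesics* if any three laws in its domain can be realized by variables $(Z,Y_0,Y_1)$ for which the inequality holds and both pairs $(Z,Y_i)$ are optimally coupled.

Convex potential and interaction energies are totally convex. For $d\ge2$, so is every finite, continuous, geodesically convex functional (Cavagnari et al., 2023). Entropy has only the weaker property in these dimensions.

**Assumption 2.1** (Anonymous, 2026)**.**

1. $V$ is convex and has an $L$-Lipschitz gradient.
2. $\mathcal H$ is proper, $W_2$-lower semicontinuous and convex along generalized geodesics, with dense domain.
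3. A saddle point exists, that is, a pair $(\mu,\lambda)$ with $\mathcal C(\mu)=0$ and $\Phi(\mu)\le\Phi(\nu)+\langle\lambda,\mathcal C(\nu)\rangle$ for all $\nu$.

## 3 THE PARTICLE PROCESS OF W-LALM

Let $\gamma,\rho>0$ satisfy $\gamma L+\frac34\gamma\rho\|A\|^2<1$. With $c_k=\mathcal C(\mu_k)$ and $\widehat\lambda_k=\lambda_k+\rho c_k$, the W-LALM iteration is

$$\begin{aligned}
P_k&=\mathrm{Id}-\gamma(\nabla V+A^\top\widehat\lambda_k),&\eta_{k+1}&=(P_k)_\#\mu_k,\\
\mu_{k+1}&=\arg\min_\mu\Big\{\mathcal H(\mu)+\tfrac1{2\gamma}W_2^2(\mu,\eta_{k+1})\Big\},&\lambda_{k+1}&=\lambda_k+\rho c_{k+1}.
\end{aligned}\tag{2}$$

**Definition 3.1.** A *particle process* of (2) is a sequence of random variables $X_k\sim\mu_k$ such that $\mathrm{Law}(P_k(X_k),X_{k+1})\in\Gamma_o(\eta_{k+1},\mu_{k+1})$ for every $k$.

Such a process exists by the gluing lemma. The law of $(X_k,P_k(X_k),X_{k+1})$ is the glued plan $\alpha_k$, and we call $\mathrm{Law}(X_0,X_k)$ the *composed plan*. We use the following known result.

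**Theorem 3.2** (Anonymous, 2026, Theorems 4.1 and 4.2)**.** *Under Assumption 2.1, the laws $\mu_k$ have bounded second moments. There is a saddle point $(\mu^\infty,\lambda^\infty)$ with $\mu_k\to\mu^\infty$ narrowly and $\lambda_k\to\lambda^\infty$.*

## 4 CONVERGENCE AND RECURRENCE OF PARTICLES

### 4.1 CONVERGENCE UNDER TOTAL CONVEXITY

**Theorem 4.1** (Particle convergence)**.** *Let Assumption 2.1 hold. Suppose that $\mathcal H$ is totally convex, or that $d=1$ and every $\mu_k$ is atomless. Then every particle process converges in $L^p$ for all $1\le p<2$.*

Under total convexity, the Lyapunov inequality holds against any fixed realization of $\mu^\infty$. Under Assumption 2.1 alone, the realization has to be changed at each step. The next theorem shows how much these changes can accumulate.

### 4.2 DENSE TRAJECTORIES UNDER GENERALIZED-GEODESIC CONVEXITY

Put $U_\star(x)=\sqrt{1+|x|^2}$, and define two laws in $\mathcal P_2(\mathbb R^d)$ by

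$$\mu^\star\propto e^{-U_\star(x)}\,dx,\qquad\mu_0\propto\frac{dx}{(1+|x|)^{d+2}\,(\log(2+|x|))^{1.04}}.\tag{3}$$

**Theorem 4.2** (Wandering particles)**.** *Let $d\ge2$, and fix $A,\gamma,\rho$. Take $V=0$, $b=0$, $\lambda_0=0$, and $\mu_0$ as in (3). There is a functional $\mathcal H$ satisfying Assumption 2.1, with unique minimizer $\mu^\star$, such that the following hold.*

1. *$W_2(\mu_k,\mu^\star)\to0$, and $\lambda_k=0$ for all $k$. Every $\mu_k$ has a density, so each $X_k$ is a uniquely determined function of $X_0$.*
2. *Almost surely, $\{X_k:k\ge0\}$ is dense in $\mathbb R^d$. The sequence $(X_k)$ has no weak limit in $L^2$, and the composed plans have no narrow limit.*

*If $A=0$, then $\mathcal H$ can be chosen to have the following property as well.*

3. *There is a variable $\bar X\sim\mu^\star$ such that $\Psi(\bar X)$ is a strong $L^2$ cluster point of $(X_k)$ for every Borel map $\Psi$ with $\Psi_\#\mu^\star=\mu^\star$.*

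By Theorem 4.1, two is the smallest dimension in which this can happen for laws with densities.

**Outline of the construction.** We first allow the functional to depend on a time variable $t$. A traveling wave of amplitude $\epsilon$ and frequency $n$ in a Fokker–Planck potential moves particles at mean speed about $\epsilon^2n$. This is Stokes drift (see Jansons & Lythe, 1998, for its diffusive form). The wave perturbs the Lyapunov inequality only at rate $\epsilon^2$, and it preserves convexity when $\epsilon n^2\ll1$. For $\epsilon=t^{-5/8}$ and $n=t^{1/4}$, the total perturbation is finite and the total drift is infinite.

We then remove the time dependence. A steep, receding convex wall pulls in more and more distant parts of the tail of $\mu_0$. The energy released dominates the fluctuations caused by the waves, so the tail acts as a clock. The time-dependent functionals can then be rescaled and shifted so that the $k$th is the largest at $\mu_k$. Their supremum is $\mathcal H$.

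Motion through infinitely many nearly orthogonal directions goes back to the Hilbert-space examples of Baillon (1978) and Güler (1991). Fitting a convex function to prescribed dynamics is in the spirit of Bolte & Pauwels (2022).

## 5 CONCLUSION

Convergence of W-LALM, even in $W_2$ and to a unique solution, does not imply that its plans compose to a limiting transport. Total convexity is enough to guarantee such a limit. The multipliers vanish in our example, so the phenomenon comes from the JKO step and also affects the proximal point and proximal gradient methods.

The example uses a purpose-built functional and an initial law with no moment of order above two. We do not settle the case of compactly supported initial laws, or that of $\mathcal H$ equal to the entropy with a general convex $V$.

## A GUIDE TO THE APPENDIX

Appendix B proves Theorem 4.1, and Appendix C proves Theorem 4.2. Sections C.1 and C.2 study a time-dependent scheme, and Section C.3 shows that it is the JKO scheme of one functional. Section C.4 constructs the waves, and Section C.5 assembles the example.

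## B PROOF OF THEOREM 4.1

Suppose first that $d=1$ and the laws are atomless. Since $\gamma L<1$, each $P_k$ is strictly increasing, and the optimal plans are monotone maps. Every $X_k$ is therefore a nondecreasing function of $X_0$. Hence $\|X_k-X_l\|_{L^p}=W_p(\mu_k,\mu_l)$, and Theorem 3.2 gives the claim.

Now let $\mathcal H$ be totally convex. We begin by repeating the Lyapunov computation of Anonymous (2026) with a fixed coupling. Let $Y\sim\mu^\infty$ be any variable on an extension of the probability space. Set $Z=P_k(X_k)$, $D_k=\mathbb E|X_k-Y|^2$ and $S_k=\mathbb E|X_{k+1}-X_k|^2$.

Test the JKO problem with the law of $(1-s)X_{k+1}+sY$ and let $s\downarrow0$. This gives

$$D_{k+1}\le\mathbb E|Z-Y|^2-\mathbb E|Z-X_{k+1}|^2-2\gamma[\mathcal H(\mu_{k+1})-\mathcal H(\mu^\infty)].$$

Expand $Z$, use $\langle\nabla V(x),x'-y\rangle\ge V(x')-V(y)-\frac L2|x'-x|^2$, and apply the saddle inequality. We obtain

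$$D_{k+1}\le D_k-(1-\gamma L)S_k-2\gamma\langle\widehat\lambda_k-\lambda^\infty,c_{k+1}\rangle.$$

The numbers $e_k=\frac\gamma\rho|\lambda_k-\lambda^\infty|^2-\frac{\gamma\rho}2|c_k|^2$ tend to zero and satisfy

$$e_{k+1}-e_k-2\gamma\langle\widehat\lambda_k-\lambda^\infty,c_{k+1}\rangle=\tfrac34\gamma\rho|c_{k+1}-c_k|^2-\tfrac14\gamma\rho|c_{k+1}+c_k|^2\le\tfrac34\gamma\rho\|A\|^2S_k.$$

Thus $D_k+e_k$ is nonincreasing for every such $Y$.

Choose $Y_k\sim\mu^\infty$ optimally coupled with $X_k$. Taking $Y=Y_k$ shows that $d_k=W_2^2(\mu_k,\mu^\infty)+e_k$ is nonincreasing. With $\varepsilon_k=d_k-\lim_l d_l\to0$, it also shows that

$$\mathbb E|X_l-Y_k|^2\le W_2^2(\mu_l,\mu^\infty)+\varepsilon_k\qquad(l\ge k).\tag{4}$$

Take $\sigma_l\in\Gamma(\mu_l,\mu^\infty)$ converging narrowly to the diagonal coupling. Cancelling second moments in (4) gives

$$2\,\mathbb E\langle X_l,Y_k\rangle\ge2\int\langle x,y\rangle\,d\sigma_l-\varepsilon_k.$$

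The products on both sides are uniformly integrable, because one factor is bounded in $L^2$ and the other has a fixed law in $\mathcal P_2$. So every narrow cluster point $\sigma\in\Gamma(\mu^\infty,\mu^\infty)$ of $\mathrm{Law}(X_l,Y_k)$, as $l\to\infty$, satisfies $\int|x-y|^2d\sigma\le\varepsilon_k$.

It follows that $\limsup_l\mathbb E|X_l-Y_k|\le\sqrt{\varepsilon_k}$. The process is therefore Cauchy in $L^1$. It is also bounded in $L^2$, which proves the theorem. □

## C COMPLETE CONSTRUCTION AND PROOF OF THEOREM 4.2

### C.1 A TIME-DEPENDENT SCHEME

Write $\mathcal K(\mu)=\mathrm{KL}(\mu\,|\,\mu^\star)$, and note that $\mathcal K(\mu_0)<\infty$. We use Pinsker's inequality,

$$\Big|\int f\,d(\mu-\mu^\star)\Big|\le\|f\|_\infty\sqrt{2\mathcal K(\mu)},\tag{5}$$

and the bound

$$\int h\,d\mu\le2M\mathcal K(\mu)+\int he^{|x|/2}\,d\mu^\star\qquad\text{if }0\le h\le M|x|.\tag{6}$$

To obtain (6), apply the Donsker–Varadhan inequality to $h/(2M)$, then use $\log y\le y-1$ and $e^y-1\le ye^y$.

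**Scales.** For $t\ge t_0$, set

$$\theta=t^{3/2},\qquad B=e^{9\theta},\qquad\Lambda=e^{10\theta},\qquad a=\sqrt t\,\Lambda=\Lambda'/15,\qquad\tau=e^{-30\theta}.$$

Define $t_k\uparrow\infty$ by $t_k-\tau(t_k)=t_{k-1}$. An integer subscript $k$ means evaluation at $t_k$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The *wall* is the convex function

$$Q_t(x)=a(t)\int_0^{|x|}\chi(r/B(t))\,dr.$$

**Definition C.1.** A *pump* consists of smooth functions $u,\psi$ and a smooth vector field $z$ on $[t_0,\infty)\times\mathbb R^d$. All three vanish when $t\le3t_0$ or $|x|\ge\sqrt t$, and they satisfy:

- **(P1)** $|\partial_t^i\nabla^ju|+|\partial_t^i\nabla^j\psi|\le t^{-0.6+i/2+j/4}$ for $i+j\le3$, and $|z|\le t^{-1.2}$.
- **(P2)** $U_\star+\phi_t$ is convex, where $\phi=-u-\psi$.
- **(P3)** $\bar\mu_t=e^{u_t}\mu^\star$ solves $\partial_t\bar\mu+\operatorname{div}(\bar\mu(\nabla\psi+z))=0$. In particular, it has mass one.

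Constants $c,C>0$ depend only on $d$ and $\chi$, and **not on $t_0$ or the pump**. We take $t_0$ sufficiently large in terms of these constants. Then $B,\Lambda,a,\tau$ vary by a factor of at most $1.01$ over one step.

Put $U_t=U_\star+\phi_t+Q_t$. This potential is convex, and

$$|\nabla U_t|\le2a,\qquad\|\nabla^2U_t\|_\infty\le1/\tau,\qquad\tau a^2\le1.$$

Starting from (3), define

$$G_t(\mu)=\mathcal K(\mu)+\int(\phi_t+Q_t)\,d\mu,\qquad\mu_k=\arg\min_\mu\Big\{G_k(\mu)+\frac{W_2^2(\mu,\mu_{k-1})}{2\tau_k}\Big\}.\tag{7}$$

Up to a constant, $G_t$ is the entropy plus the potential energy of $U_t$. We use the following standard facts about such functionals (Jordan et al., 1998; Ambrosio et al., 2008, Theorem 4.1.2 and Sections 9.3, 10.1 and 10.4).

The functional $G_k$ is lower semicontinuous and convex along generalized geodesics. The minimizer in (7) is unique and has a density $p_k\in W^{1,1}(\mathbb R^d)$ with $\nabla\log p_k\in L^2(\mu_k)$. If consecutive variables $X_k\sim\mu_k$ are optimally coupled, then

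$$X_{k-1}=X_k+\tau_k\xi_k(X_k),\qquad\xi_k=\nabla\log p_k+\nabla U_k,\tag{8}$$

$$\mathcal K(\mu_{k-1})\ge\mathcal K(\mu_k)+\tau_k\langle\nabla\log p_k+\nabla U_\star,\xi_k\rangle,\tag{9}$$

$$W_2^2(\mu_k,\mu^\star)\le W_2^2(\mu_{k-1},\mu^\star)+2\tau_k[G_k(\mu^\star)-G_k(\mu_k)].\tag{10}$$

Inner products and norms of vector fields at step $k$ are taken in $L^2(\mu_k)$.

By (5), $|\int\phi_j\,d(\mu_j-\mu^\star)|\le\frac12\mathcal K(\mu_j)+t_j^{-1.2}$. Also, $\int Q_j\,d\mu^\star\le Ca_je^{-B_j/2}$. Summing (10) therefore gives, for $l\ge k$,

$$W_2^2(\mu_l,\mu^\star)+\sum_{k<j\le l}\tau_j\Big(\mathcal K(\mu_j)+\int Q_j\,d\mu_j\Big)\le W_2^2(\mu_k,\mu^\star)+Ct_k^{-0.2}.\tag{11}$$

In particular, all second moments are bounded by $C$.

### C.2 TAIL AND ENTROPY ESTIMATES

The first lemma says that diffusion is negligible far from the origin.

**Lemma C.2** (Far-field expansion)**.** *Let $f\in C^2$ have bounded gradient and Hessian, and vanish on $\{|x|\le R\}$ for some $R\ge1$. Then*

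$$\Big|\int f\,d(\mu_{k-1}-\mu_k)-\tau_k\int\nabla f\cdot\nabla U_k\,d\mu_k\Big|\le C\tau_k\|\nabla^2f\|_\infty R^{-3/2}.\tag{12}$$

*Proof.* Write $\mathrm{Id}+\tau_k\xi_k=\nabla\varphi$ with $\varphi$ convex, and let $\Omega$ be the interior of its domain. Then $\mu_k(\Omega)=1$. By (8), the function $p_k\exp\big(U_k-(\varphi-|x|^2/2)/\tau_k\big)$ has zero weak gradient on $\Omega$, so it is a positive constant there.

Since $\varphi$ has an affine minorant, $p_k$ is bounded away from zero on bounded subsets of $\Omega$. It vanishes outside $\Omega$. A $W^{1,1}$ function cannot have such a jump, so $\Omega=\mathbb R^d$.

It follows that $\log p_k+|x|^2/\tau_k$ is convex. Hence, for a.e. $x$ and all $h$,

$$p_k(x+h)\ge p_k(x)\exp\big(h\cdot\nabla\log p_k(x)-|h|^2/\tau_k\big).$$

Integrating in $x$, with $h$ equal to $\pm\sqrt{\tau_k}$ times a coordinate vector, bounds the exponential moments of $\sqrt{\tau_k}\,\partial_i\log p_k$. Together with $\tau_ka_k^2\le1$, this gives $\|\sqrt{\tau_k}\,\xi_k\|_{L^8(\mu_k)}\le C$.

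Now expand $f(X_{k-1})$ about $X_k$. The remainder vanishes unless $\max(|X_k|,|X_{k-1}|)>R$, an event of probability at most $CR^{-2}$. By Hölder's inequality, its expectation is bounded by the right side of (12). After integration by parts, the first-order term is $\tau_k\int(\nabla f\cdot\nabla U_k-\Delta f)\,d\mu_k$. Finally, $|\int\Delta f\,d\mu_k|\le C\|\nabla^2f\|_\infty R^{-2}$. □

Let $N_k(r)=\mu_k(|x|\ge r)$. By (3), $N_0(r)$ is comparable to $r^{-2}(\log r)^{-1.04}$ for $r\ge2$.

**Lemma C.3** (Tails)**.**

1. *If $i\le k$ and $r\ge\sqrt{t_k}$, then $N_k(2r)\le N_i(r)+Ct_kr^{-7/2}$.*
2. *$N_k(\Lambda_k)\ge c\Lambda_k^{-2}t_k^{-1.56}$.*
3. *If $\Lambda_k\ge2\Lambda_0$, then $N_k(4B_k)\le CB_k^{-20/9}$.*

*Proof.* Consider the cutoffs $f_j(x)=\chi((|x|+s_j)/R)$, where $s_j\le R/2$ and $s_j-s_{j-1}=\tau_jv_j$ with $0\le v_j\le2a_j$. They vanish on $\{|x|\le R/2\}$, and their Hessians are bounded by $CR^{-2}$. Moreover,

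$$f_j-f_{j-1}=\tau_jv_j|\nabla f_{j-1}|+O\big(\tau_jR^{-2}\mathbf 1_{|x|\ge R/2}\big).$$

Writing $\partial_r$ for the radial derivative, Lemma C.2 gives

$$\int f_j\,d\mu_j-\int f_{j-1}\,d\mu_{j-1}=\tau_j\int|\nabla f_{j-1}|(v_j-\partial_rU_j)\,d\mu_j+O(\tau_jR^{-7/2}).\tag{13}$$

We sum this identity for three choices of parameters.

For part 1, take $R=r$ and $s_j=v_j=0$. Then $\partial_rU_j\ge0$ on the support of $\nabla f_{j-1}$, and summing over $i<j\le k$ proves the claim.

For part 2, take $R=2\Lambda_k$, $s_0=0$ and $v_j=2a_j$. Then $s_k\le4\int_{t_0}^{t_k}a\le\Lambda_k$, and the integral on the right of (13) is nonnegative. Thus $N_k(\Lambda_k)\ge N_0(4\Lambda_k)-Ct_k\Lambda_k^{-7/2}$, which gives the claim.

For part 3, take $R=2B_k$, $s_k=0$ and $v_j=a_j$. Since $\partial_rU_j\ge a_j$ for $|x|\ge2B_k$, the integral is nonpositive. Also, $-s_0\ge\int_{t_0}^{t_k}a\ge\Lambda_k/30$. Therefore

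$$N_k(4B_k)\le N_0(\Lambda_k/30)+Ct_kB_k^{-7/2}\le C\Lambda_k^{-2}=CB_k^{-20/9}.\qquad□$$

We next compare $\mu_k$ with $\bar\mu_k$ by a discrete form of the relative entropy method (Yau, 1991). Set

$$K_k=\mathrm{KL}(\mu_k\,|\,\bar\mu_k)=\mathcal K(\mu_k)-\int u_k\,d\mu_k,\qquad g_k=\nabla\log p_k+\nabla U_\star-\nabla u_k.$$

Then $\xi_k=g_k-\nabla\psi_k+\nabla Q_k$, and

$$\langle g_k,\nabla Q_k\rangle\ge-e^{-\theta_k},\qquad t_k\tau_k(1+\|\xi_k\|^2)\le\tfrac14\|g_k\|^2+e^{-\theta_k}.\tag{14}$$

Indeed, $u_k$ and $Q_k$ have disjoint supports, so the inner product equals $\int(\nabla U_\star\cdot\nabla Q_k-\Delta Q_k)\,d\mu_k\ge-Ca_kB_k^{-3}$. The second bound follows from $\|\xi_k\|^2\le3(\|g_k\|^2+1+a_k^2)$.

**Lemma C.4** (Entropy decay)**.** *We have*

$$K_k+\tfrac12\tau_k\|g_k\|^2\le K_{k-1}+2\tau_kt_k^{-2.4},\tag{15}$$

$$t_kK_k\le C\sum_{t_j>t_k/2}\tau_j\mathcal K(\mu_j)+Ct_k^{-0.2}\qquad(t_k\ge2t_0),\tag{16}$$

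$$\mathcal K(\mu_k)\le C/t_k\quad(t_k\ge2t_0),\qquad\mathcal K(\mu_l)\le\mathcal K(\mu_k)+Ct_k^{-1.1}\quad(l\ge k\ge0).\tag{17}$$

*Proof.* By (P3) and integration by parts, $\int\partial_tu_k\,d\mu_k=\langle g_k,\nabla\psi_k+z_k\rangle$. Expand $u(t_{k-1},X_{k-1})$ about $(t_k,X_k)$ using (P1), and combine the result with (9). This gives

$$K_{k-1}-K_k\ge\tau_k\langle g_k,g_k+z_k+\nabla Q_k\rangle-t_k\tau_k^2(1+\|\xi_k\|^2).$$

Now (14) and Young's inequality yield (15).

Since $\int e^{u_k}d\mu^\star=1$, we have $|\int u_k\,d\mu^\star|\le\|u_k\|_\infty^2$. By (5),

$$|K_k-\mathcal K(\mu_k)|\le t_k^{-0.6}\sqrt{2\mathcal K(\mu_k)}+t_k^{-1.2}.$$

So each of $K_k$ and $\mathcal K(\mu_k)$ is at most twice the other plus $Ct_k^{-1.2}$.

By (15), $K_k\le K_j+Ct_j^{-1.4}$ for $j\le k$. Averaging over $t_k/2<t_j\le t_k$ with weights $\tau_j$ gives (16). Together with (11), this proves the first part of (17).

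Consequently $|K_k-\mathcal K(\mu_k)|\le Ct_k^{-1.1}$ for all $k$, the difference being zero when $t_k\le3t_0$. The second part of (17) now follows from (15). □

**Lemma C.5** (Summable velocity error)**.** *There is an index $k_*$, depending on $t_0$ but not on the pump, such that for $k\ge k_*$,*

$$W_2^2(\mu_k,\mu^\star)\le Ct_k^{-0.06},\qquad\sum_{j>k}\tau_j\|g_j\|^2\le Ct_k^{-1.06},$$

$$\sum_{j>k}\tau_j\int|\xi_j+\nabla\psi_j|\,d\mu_j\le Ct_k^{-0.03}.$$

*Proof.* Let $t=t_k$ be large, and put $R=t^{0.9}$. For $R\le r\le B_k$, let $i$ be the last index with $8B_i\le r$. Parts 1 and 3 of Lemma C.3 give $N_k(r)\le Cr^{-20/9}+Ctr^{-7/2}$. For $r>B_k$, part 1 gives $N_k(r)\le N_0(r/2)+Ctr^{-7/2}$. Integrating these bounds,

$$\int_{|x|>R}|x|^2d\mu_k\le C\big(R^{-2/9}+tR^{-3/2}+(\log B_k)^{-0.04}\big)\le Ct^{-0.06}.$$

By (6) and (17), the region $t^{1/8}<|x|\le R$ contributes at most $Ct^{-0.1}$ to the second moment of $\mu_k$. By (5) and (17),

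$$\int_{|x|\le t^{1/8}}|x|^2\,d|\mu_k-\mu^\star|\le Ct^{-1/4}.$$

Leaving common mass in place shows that $W_2^2(\mu_k,\mu^\star)\le2\int|x|^2\,d|\mu_k-\mu^\star|$. Since $\mu^\star$ has exponential tails, the first claim follows.

Now (11) and (16) give $K_k\le Ct_k^{-1.06}$ for large $k$, and summing (15) proves the second claim. Cauchy–Schwarz on dyadic time intervals then gives $\sum_{j>k}\tau_j\|g_j\|\le Ct_k^{-0.03}$. Finally, $\int|\nabla Q_j|\,d\mu_j\le Ca_jB_j^{-2}\le e^{-\theta_j}$, which proves the third claim. □

### C.3 REMOVING THE TIME DEPENDENCE

For $k\ge1$, define on laws of finite entropy

$$\widetilde G_k=\frac{\tau_kG_k-\tau_{k+1}G_{k+1}}{\tau_k-\tau_{k+1}}.$$

The key property is that the level set of $\widetilde G_k$ through $\mu_k$ separates the past of the orbit from its future.

**Lemma C.6** (Separation)**.** *We have $\widetilde G_k(\mu_l)\ge\widetilde G_k(\mu_k)$ for $1\le l\le k$, and $\widetilde G_k(\mu_l)\le\widetilde G_k(\mu_k)$ for $l\ge k$.*

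*Proof.* Fix $k$. Since $\tau'=-45\sqrt t\,\tau$, the functional $\widetilde G_k$ is a weighted average of $G_t-\partial_tG_t/(45\sqrt t)$ over $[t_k,t_{k+1}]$. Accordingly, write

$$\widetilde G_k(\mu_j)=F_j+q_j,\qquad F_j=\mathcal K(\mu_j)+\int\widetilde\phi\,d\mu_j,\qquad q_j=\int\widetilde Q\,d\mu_j.$$

By (P1), $|\nabla^i\widetilde\phi|\le2t_k^{-0.6+i/4}$ for $i\le2$. The function $\widetilde\phi$ is supported in $\{|x|\le\sqrt{t_{k+1}}\}$, and it is zero unless $t_{k+1}>3t_0$. Thus (5) and (17) give

$$|F_j|\le C\quad\text{for all }j,\qquad F_l\le F_j+Ct_k^{-1.1}\quad(l\ge j\ge k).\tag{18}$$

The function $\widetilde Q$ is radial, and its radial derivative is an average of

$$a\Big[\Big(\frac23-\frac1{90\theta}\Big)\chi(r/B)+\frac3{10}\frac rB\chi'(r/B)\Big].$$

So $\widetilde Q$ vanishes for $r\le B_k$, its slope lies in $[0,Ca_k]$, and its slope is at least $a_k/2$ for $r\ge3B_k$. Its Hessian is bounded by $Ca_k/B_k$. Lemma C.2 yields

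$$q_{j-1}-q_j\ge\tau_j\int\nabla\widetilde Q\cdot\nabla U_j\,d\mu_j-\tau_je^{-12\theta_k}.\tag{19}$$

The integrand is nonnegative whenever $t_j\le e^{11\theta_k}$, because $\phi_j$ then vanishes outside the ball of radius $B_k$.

*Nearby indices.* Let

$$\{k_-+1,\dots,k_+\}=\{j\ge1:\ 0.95\,\theta_k\le\theta_j\le\theta_k+1\}.$$

For these $j$, the time $t_j$ is comparable to $t_k$, and $\Lambda_j\ge\max(3B_k,2B_j)$. The integral in (19) is therefore at least $\frac12a_ka_jN_j(\Lambda_j)$. By Lemma C.3,

$$q_{j-1}-q_j\ge c\,\tau_jt_k^{-0.56}\Lambda_k/\Lambda_j.$$

Put $v=\nabla u_j+\nabla\widetilde\phi$. Then $|v|+|\nabla\psi_j|\le Ct_k^{-0.35}$ and $v\cdot\nabla Q_j=0$. Using (9), Taylor's formula for $\widetilde\phi$, and (14), we find

$$F_{j-1}-F_j\ge\tau_j\langle g_j+v,\ g_j-\nabla\psi_j+\nabla Q_j\rangle-\tau_j^2\|\xi_j\|^2\ge-C\tau_jt_k^{-0.7}.$$

Since $\Lambda_k/\Lambda_j\ge e^{-10}$, the wall term dominates:

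$$\widetilde G_k(\mu_{j-1})-\widetilde G_k(\mu_j)\ge c\,\tau_jt_k^{-0.56}\Lambda_k/\Lambda_j.\tag{20}$$

This proves the lemma for $k_-\le l\le k_+$.

*The distant future.* We have $t_{k_+}-t_k\ge ct_k^{-1/2}$, so (20) gives

$$\widetilde G_k(\mu_{k_+})\le\widetilde G_k(\mu_k)-ct_k^{-1.06}.$$

Let $l>k_+$. If $t_l\le e^{11\theta_k}$, then (19) gives $q_l\le q_{k_+}+e^{-\theta_k}$. Otherwise, (6) and (17) give

$$q_l\le Ca_k\big(e^{-11\theta_k}+e^{-B_k/4}\big)\le e^{-\theta_k/2},$$

while $q_{k_+}\ge0$. In both cases, (18) shows that $\widetilde G_k(\mu_l)\le\widetilde G_k(\mu_{k_+})+Ct_k^{-1.1}$. This increase is smaller than the margin $ct_k^{-1.06}$.

*The distant past.* Let $1\le l<k_-$, so that $\theta_{k_-}<0.95\,\theta_k$. The steps in (20) with $\theta_j\le0.96\,\theta_k$ then have total duration at least $ct_k$. Hence

$$\widetilde G_k(\mu_{k_-})\ge\widetilde G_k(\mu_k)+e^{\theta_k/3}.$$

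By (18) and (19), $\widetilde G_k(\mu_l)\ge\widetilde G_k(\mu_{k_-})-C$. This completes the proof. □

From now on, $t_0$ is fixed.

**Proposition C.7** (One functional)**.** *For every pump and every $\gamma>0$, the sequence (7) is the JKO sequence with constant step $\gamma$ of a functional $\mathcal H$. This functional satisfies Assumption 2.1(2), and its unique minimizer is $\mu^\star$.*

*Proof.* We have $|\widetilde G_j(\mu_j)|\le Ca_j\le C\tau_j^{-1/2}$. So the series

$$\beta_k=\sum_{j\ge k}(\tau_j-\tau_{j+1})\widetilde G_j(\mu_j)$$

converges, and $|\beta_k|\le C\sqrt{\tau_k}$. Define

$$H_k=\tau_kG_k-\beta_k,\qquad\mathcal H=\gamma^{-1}\sup_{k\ge1}H_k.$$

If $\mathcal K(\mu)<\infty$, then $H_k(\mu)\to0$. Hence $\mathcal H\ge0$, and its domain is the dense set of laws of finite entropy. As a supremum of lower semicontinuous functionals, it is lower semicontinuous. A base in this domain has a density, so it determines a unique generalized geodesic between any two laws. Every $H_k$ is convex along that curve, and so is $\mathcal H$.

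By construction,

$$H_k(\mu_l)-H_{k+1}(\mu_l)=(\tau_k-\tau_{k+1})\big[\widetilde G_k(\mu_l)-\widetilde G_k(\mu_k)\big].$$

By Lemma C.6, this is nonpositive for $k<l$ and nonnegative for $k\ge l$. Thus $\gamma\mathcal H\ge H_l$, with equality at $\mu_l$. Since $\mu_l$ is the unique minimizer of $H_l+\frac12W_2^2(\cdot,\mu_{l-1})$, it is also the unique minimizer of $\gamma\mathcal H+\frac12W_2^2(\cdot,\mu_{l-1})$.

Next, $\gamma\mathcal H(\mu_l)=H_l(\mu_l)\to0$. Lemma C.5 and lower semicontinuity give $\mathcal H(\mu^\star)=0$.

Finally, suppose that $\mathcal H(\nu)=0$. Then $H_k(\nu)\le0\le H_k(\mu_k)$ for every $k$, and therefore

$$\mathcal K(\nu)\le\mathcal K(\mu_k)+\int Q_k\,d\mu_k+2t_k^{-0.6}.$$

By (11) and $\sum_k\tau_k=\infty$, the right side has lower limit zero. Hence $\nu=\mu^\star$. □

### C.4 STEERING THE PARTICLES

Call a field $w\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ *solenoidal* if $\operatorname{div}(\mu^\star w)=0$. Its flow $\mathrm{Fl}^w_s$ preserves $\mu^\star$. Call $w$ *mirrored* if $w(x)=w_+(x)-w_+(-x)$, where $w_+$ is solenoidal and its support is disjoint from the reflection of that support through the origin.

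**Lemma C.8** (One pulse)**.** *Let $w$ be solenoidal. For every sufficiently large grid time $T=t_k$, there is a pump supported in $T<t<2T$ with the following property. Let $l$ be the first index with $t_l\ge2T$. For any pump that agrees with this one on $[T,3T]$,*

$$\mathbb E\big|X_l-\mathrm{Fl}_1^w(X_k)\big|\le C_wT^{-0.03}.$$

*The constant $C_w$ does not depend on $T$ or on the rest of the pump. If $w$ is mirrored, then $u$ and $\psi$ can be taken even in $x$.*

*Proof.* Implied constants may depend on $w$. Set $n=T^{1/4}$ and $\epsilon=T^{-5/8}$, so that $\epsilon^2n=1/T$. Let $\zeta(t)=\zeta_0(t/T)$, where $\zeta_0\in C_c^\infty((1,2))$ and $\int\zeta_0^2=1$.

*The waves.* With $\mathbf e_i$ the coordinate vectors, put $\kappa_i=\mathbf e_i$ and $\kappa_{d+i}=-2\mathbf e_i$. Choose amplitudes $b_j\in C_c^\infty$ such that

$$\frac12\sum_{j=1}^{2d}j|\kappa_j|^2b_j^2\,\kappa_j=w.$$

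This is possible because $4w_i=(h+w_i)^2-(h-w_i)^2$ for any cutoff $h$ equal to one on the support of $w$. Define

$$\varphi_j=n\kappa_j\cdot x-jn^2t,\qquad S=\epsilon n^{-2}\zeta\sum_jb_j\cos\varphi_j,\qquad\mathcal L=\Delta-\nabla U_\star\cdot\nabla.$$

Differentiation gives

$$\begin{aligned}
-\mathcal LS&=\epsilon\zeta\sum_jb_j|\kappa_j|^2\cos\varphi_j+O(\epsilon/n),\\
-\nabla^2S&=\epsilon\zeta\sum_jb_j\,\kappa_j\otimes\kappa_j\cos\varphi_j+O(\epsilon/n),\\
\nabla\partial_tS&=\epsilon n\zeta\sum_jjb_j\kappa_j\cos\varphi_j+O(\epsilon).
\end{aligned}$$

Write $\mathrm{osc}$ for any finite sum of terms $T^{-1}\zeta^2q(x)\cos\varphi$ with $\varphi=n\kappa\cdot x-mn^2t$. Here $\kappa\ne0$, $m\ne0$ and $q\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ do not depend on $T$. All phases $\varphi_i+\varphi_j$ are of this form, as are the phases $\varphi_i-\varphi_j$ with $i\ne j$. Consequently,

$$\begin{aligned}
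-(\mathcal LS)\,\nabla\partial_tS&=T^{-1}\zeta^2w+\mathrm{osc}+O(\epsilon^2),\\
-(\nabla^2S)\,\nabla\partial_tS&=T^{-1}\zeta^2w+\mathrm{osc}+O(\epsilon^2).
\end{aligned}\tag{21}$$

*The pump.* Each oscillating term splits according to

$$q\cos\varphi=\nabla\Big(\frac{q\cdot\kappa}{n|\kappa|^2}\sin\varphi\Big)+e^{U_\star}\operatorname{div}\Big(e^{-U_\star}\frac{q\otimes\kappa-\kappa\otimes q}{n|\kappa|^2}\sin\varphi\Big)+O(1/n),$$

where the divergence is taken row by row. The second field is solenoidal because the matrix is antisymmetric. The first line of (21) therefore becomes

$$-(\mathcal LS)\,\nabla\partial_tS=-\nabla\widehat\psi+\omega+O(\epsilon^2).$$

Here $\omega$ is solenoidal, $\nabla\widehat\psi=\mathrm{osc}+O(\epsilon^2)$, and $\partial_t^i\nabla^j\widehat\psi=O(\epsilon^2n^{2i+j})$. Define

$$e^u=1-\mathcal LS,\qquad\psi=\partial_tS+\widehat\psi,\qquad z=e^{-u}(\nabla\partial_tS+\omega)-\nabla\psi.$$

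Then (P3) holds exactly, and $z=O(\epsilon^2)$. The derivatives in (P1) are $O(\epsilon n^{2i+j})$, so (P1) holds for large $T$. All spatial supports lie in a fixed compact set, on which $U_\star$ is uniformly convex. Since $\epsilon n^2\to0$, (P2) also holds for large $T$.

*An approximate invariant.* Let $D=\partial_t+\nabla\psi\cdot\nabla$. By the second line of (21),

$$D(x-\nabla S)=\nabla\widehat\psi-(\nabla^2S)\nabla\psi=T^{-1}\zeta^2w+\mathrm{osc}+O(\epsilon^2).$$

For each oscillating term on the right, add $(Tmn^2)^{-1}\zeta^2q\sin\varphi$ to $x-\nabla S$. Because $\nabla\psi=O(\epsilon n)$, this cancels that term up to $O(\epsilon^2)$. We obtain a map $Y(t,x)=x+O(\epsilon/n)$ with

$$DY=T^{-1}\zeta^2w(Y)+O(\epsilon^2).$$

If $w$ is mirrored, carry out the construction for $w_+$, with amplitudes supported in a compact set disjoint from its reflection. Then extend $u$ and $\psi$ evenly, and $z$ and $Y-x$ oddly. The conditions on the pump and the equation for $Y$ are local, so they remain valid.

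Set $\sigma(t)=T^{-1}\int_t^\infty\zeta^2$ and $Z(t,x)=\mathrm{Fl}^w_{\sigma(t)}(Y(t,x))$. Since $\partial_s\mathrm{Fl}^w_s=(\nabla\mathrm{Fl}^w_s)w$, we have $DZ=O(\epsilon^2)$. Moreover, $\nabla Z=O(1)$, and all second derivatives of $Z$ in $(t,x)$ are $O(T)$. Finally, $Z(T,\cdot)=\mathrm{Fl}_1^w$, and $Z(t,\cdot)=\mathrm{Id}$ for $t\ge2T$.

By (8) and Taylor's formula, for $k<j\le l$,

$$|Z(t_j,X_j)-Z(t_{j-1},X_{j-1})|\le C_w\tau_j\Big[\epsilon^2+|\xi_j+\nabla\psi_j|+T\tau_j(1+|\xi_j|^2)\Big](X_j).$$

Take expectations and sum over $j$. The claim follows from (14), Lemma C.5 and $\epsilon^2T=T^{-1/4}$. □

Let $\mathcal G$ be the group generated by the time-one flows of solenoidal fields. Let $\mathcal G_{\rm mir}$ be the subgroup generated by the flows of mirrored fields. Closures refer to convergence in $\mu^\star$-measure. The next lemma is a variant of a theorem of Brenier & Gangbo (2003).

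**Lemma C.9** (Rearrangements)**.** *The closure of $\mathcal G$ contains every $\mu^\star$-preserving map. The closure of $\mathcal G_{\rm mir}$ contains a countable family $\mathcal F$ such that $\{\Psi(x):\Psi\in\mathcal F\}$ is dense for a.e. $x$.*

*Proof.* The Knothe–Rosenblatt map is an odd smooth diffeomorphism carrying $\mu^\star$ to Lebesgue measure on $(-\frac12,\frac12)^d$. We may therefore work in this cube, with compactly supported divergence-free fields. By Lusin's theorem, both closures are stable under composition.

The half-turn of a box in a coordinate plane, extended by the identity, lies in the closure of $\mathcal G$. To see this, center the box and take a smooth planar norm $N$ whose unit ball lies in its rectangular section and nearly fills it. The Hamiltonian flow of $N^2$ commutes with dilations and with $-\mathrm{Id}$. So its nonzero orbits have a common period, and its half-period map is $-\mathrm{Id}$. Multiplying the field by cutoffs in $N$ and in the remaining coordinates keeps it divergence-free and gives the required approximation.

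Now take two adjacent dyadic cubes of the same size. A half-turn of their union, followed by a half-turn of each, exchanges them by translation. These exchanges generate all permutations of dyadic cubes of that size. Such permutations are dense among measure-preserving maps (Brenier & Gangbo, 2003), which proves the first claim.

Since $d\ge2$, the union of two adjacent cubes lies in a coordinate half-space. Each exchange can thus be performed together with its mirror image, using mirrored fields. Let $\mathcal F$ consist of the finite products of these mirrored exchanges. Its elements move any dyadic cube to any other of the same size, which proves the second claim. □

### C.5 PROOF OF THEOREM 4.2

Use the group $\mathcal G$ if $A=0$, and $\mathcal G_{\rm mir}$ otherwise. By separability, we can choose generating fields $w_1,w_2,\dots$ so that every tail of the sequence

$$\Psi_0=\mathrm{Id},\qquad\Psi_i=\mathrm{Fl}_1^{w_i}\circ\Psi_{i-1}$$

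is dense in that group.

Place the pulse for $w_i$ at a large grid time $T_i=t_{k_i}$, with $T_{i+1}\ge3T_i$. The sum of these pulses is a pump. Between pulses $\psi=0$, so (8) and Lemmas C.5 and C.8 give

$$\mathbb E\big|X_{k_{i+1}}-\mathrm{Fl}_1^{w_i}(X_{k_i})\big|\le C_{w_i}T_i^{-0.03},$$

with constants independent of all the $T_j$. We may therefore also require that

$$C_{w_i}T_i^{-0.03}\,\mathrm{Lip}(\Psi_i^{-1})\max_{0\le j\le i}\mathrm{Lip}(\Psi_j)\le2^{-i}.$$

Then the variables $\Psi_{i-1}^{-1}(X_{k_i})$ converge in $L^1$ to a limit $\bar X$, and

$$\mathbb E|X_{k_i}-\Psi_{i-1}(\bar X)|\le2^{1-i}.$$

By (5) and (17), $\mu_k\to\mu^\star$ in total variation. Every $\Psi_i$ preserves $\mu^\star$, so $\bar X\sim\mu^\star$.

It follows that for every $\Psi$ in the closure of the group, a subsequence of $(X_k)$ converges to $\Psi(\bar X)$ in probability. It also converges in $L^2$, since $W_2(\mu_k,\mu^\star)\to0$ makes $|X_k|^2$ uniformly integrable.

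Let $\mathcal H$ be given by Proposition C.7. If $A\ne0$, then $\mu_0$ and all the potentials are even. By uniqueness in (7), every $\mu_k$ is then even and has mean zero. In either case $c_k=0$ and $\lambda_k=0$, so (2) coincides with the JKO scheme of $\mathcal H$. The pair $(\mu^\star,0)$ is a saddle point. This proves Assumption 2.1 and part 1. When $A=0$, Lemma C.9 gives part 3.

For each of the countably many $\Psi\in\mathcal F$, a subsequence of $(X_k)$ converges almost surely to $\Psi(\bar X)$. By Lemma C.9, almost every trajectory is therefore dense.

Finally, these strong cluster points are not all equal, and each is a function of $X_0$. The sequence $(X_k)$ thus has no weak limit in $L^2$, and the composed plans $\mathrm{Law}(X_0,X_k)$ have distinct narrow cluster points. This proves part 2. □
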